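# Substitutes and Complements in Linear Programs at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a linear program is submodular in the weights and in the capacities of substitutes, and supermodular in those of complements. For totally unimodular matrices, Murota–Shioura (2005) derived these properties from L$^\natural$-convexity and M$^\natural$-convexity. We ask what remains when the maximum of the objective is replaced by the logarithm of the integral of its exponential. Submodularity and supermodularity remain for every real matrix. The L$^\natural$ properties remain for totally unimodular matrices, whereas the M$^\natural$ properties fail for three arcs of a network. The positive results follow from one correlation inequality: under a separable log-concave density on a bounded feasible region, two functions that never move in opposite directions along a circuit are nonnegatively correlated. The inequality also gives a sensitivity theorem for random feasible solutions and for centroids of polytopes.

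**Keywords:** substitutes, submodularity, discrete convexity, correlation inequality, log-concave measure

## 1 Introduction

This paper concerns the qualitative behavior of a random feasible solution of a linear program. Since Gale–Politof [7] it has been known that the signs of the circuits of the constraint matrix govern the response of an *optimal* solution to the parameters. The usual proofs exchange circuits between two optimal solutions. Such an exchange need not preserve volume, so it gives no information about a typical solution. We show that the circuits nevertheless govern random solutions as well, for an arbitrary real matrix. We also determine which of the discrete convexity properties found by Murota–Shioura [17] carry over.

### 1.1 From the Optimal Value to the Partition Function

Let $N$ be a real matrix with columns indexed by a finite set $A$. Given weights $w\in\mathbf R^A$, bounds $c,d\in\mathbf R^A$, and concave functions $f_a:\mathbf R\to\mathbf R$ $(a\in A)$, put

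$$F^{\max}(w,c,d)=\max\Big\{w^{\rm T}\xi+\sum_{a\in A}f_a(\xi(a))\ \Big|\ N\xi=\mathbf 0,\ d\le\xi\le c\Big\}.$$

The case $f_a=0$ $(a\in A)$ is a linear program. If in addition $N$ is the incidence matrix of a directed graph, it is a network flow problem.

A *circuit* is a nonzero vector $\pi\in\ker N$ of minimal support. We call $P\subseteq A$ a set of *substitutes* if $\pi(a)\pi(e)\le0$ for all circuits $\pi$ and all distinct $a,e\in P$. A set $S$ of *complements* is defined by the reverse inequality. A subscript, as in $w_P$, denotes restriction.

**Theorem 1.1** ([7] for networks; [8, 21] in general). *For a linear program, $F^{\max}$ is submodular in each of $w_P,c_P,d_P$ and supermodular in each of $w_S,c_S,d_S$, where $P$ is a set of substitutes and $S$ a set of complements.*

**Theorem 1.2** (Murota–Shioura [17]). *If in addition $N$ is totally unimodular, then*

(i) *$F^{\max}$ is L$^\natural$-convex in $w_P$, and L$^\natural$-concave in $c_S$ and in $d_S$;*

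(ii) *$F^{\max}$ is M$^\natural$-convex in $w_S$, and M$^\natural$-concave in $c_P$ and in $d_P$.*

We replace the maximum by an integral with respect to Lebesgue measure on $\ker N$:

$$Z(w,c,d)=\int_{N\xi=\mathbf 0,\ d\le\xi\le c}\exp\Big(w^{\rm T}\xi+\sum_{a\in A}f_a(\xi(a))\Big)\,\mathrm d\xi,\qquad F=\log Z, \tag{1.1}$$

where $\log0=-\infty$. Suppose that the feasible region has positive volume and the objective is multiplied by an inverse temperature $\beta$. Then $F/\beta\to F^{\max}$ as $\beta\to\infty$. Thus Theorems 1.1 and 1.2 are statements at temperature zero, and our question is whether they hold before the limit is taken. We absorb $\beta$ into $w$ and the $f_a$.

Theorem 1.1 holds in full.

**Theorem 1.3.** *Let $N$ be any real matrix, $P$ a set of substitutes, and $S$ a set of complements.*

(i) *$F$ is submodular in each of $w_P$, $c_P$, and $d_P$.*

(ii) *$F$ is supermodular in each of $w_S$, $c_S$, and $d_S$.*

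The two halves of Theorem 1.2 behave differently. Call $T\subseteq A$ *balanced* if, for each circuit $\pi$, the nonzero entries of $\pi_T$ have the same absolute value. When $N$ is totally unimodular, every set is balanced. Each assertion below is made for those values of the remaining parameters for which the function is not identically $-\infty$.

**Theorem 1.4.** *Let $N$ be any real matrix, $P$ a balanced set of substitutes, and $S$ a balanced set of complements.*

(i) *$F$ is L$^\natural$-convex in $w_P\in\mathbf R^P$.*

(ii) *$F$ is L$^\natural$-concave in $c_S\in\mathbf R^S$ and in $d_S\in\mathbf R^S$.*

**Theorem 1.5.** *There are network flow problems, with all $f_a=0$, in which*

(i) *$F$ is not M$^\natural$-convex in $w_S$ for a set $S$ of three complements;*

(ii) *$F$ is not M$^\natural$-concave in $c_P$ for a set $P$ of three substitutes.*

At temperature zero, supermodularity in $w_S$ and submodularity in $c_P$ follow from Theorem 1.2 (ii). At positive temperature they need a different explanation, which we give next.

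### 1.2 A Correlation Inequality and a Sensitivity Theorem

A *cell* is a nonempty set of the form

$$K=\{\xi\in\mathbf R^A\mid N\xi=b,\ d\le\xi\le c\}.$$

Its *Gibbs measure* $\mu_K$ is the probability measure on $K$ whose density, with respect to Lebesgue measure on the affine hull of $K$, is proportional to $\exp\sum_af_a(\xi(a))$. Here the linear term is absorbed into the $f_a$. If $K$ is a point, $\mu_K$ is the unit mass.

Two functions $g,h:K\to\mathbf R$ are *concordant* if

$$\big(g(\xi+s\pi)-g(\xi)\big)\,\big(h(\eta+t\pi)-h(\eta)\big)\ge0 \tag{1.2}$$

for all circuits $\pi$, all $s,t>0$, and all $\xi,\eta$ for which the four arguments lie in $K$. That is, along each circuit, either both functions are monotone in the same sense or one of them is constant. The following is our main result.

**Theorem 1.6.** *Let $N$ be any real matrix and $K$ a cell. If $g,h:K\to\mathbf R$ are bounded, Borel measurable, and concordant, then $\operatorname{Cov}_{\mu_K}(g,h)\ge0$.*

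For linear functions, the hypothesis is also necessary if the inequality is to hold on every cell (Remark 3.4).

**Corollary 1.7.** *Under $\mu_K$, the coordinates in a set of substitutes are negatively associated, and those in a set of complements are associated.*

A solution $x$ of $Nx=v$ is *basic* if the columns in its support are linearly independent. Its entries may have either sign.

**Theorem 1.8.** *Let $K$ and $K'$ be cells with the same $N,c,d$ and with right-hand sides $b$ and $b'$. Let their Gibbs measures be defined by the same $f_a$. Then there are random vectors $\xi\sim\mu_K$ and $\xi'\sim\mu_{K'}$ such that, almost surely,*

$$\xi'-\xi\in\operatorname{conv}\{x\mid x\text{ is a basic solution of }Nx=b'-b\}.$$

For a totally unimodular matrix, Cramer's rule then gives $\|\xi'-\xi\|_\infty\le\|b'-b\|_1$. Theorem 1.8 is a counterpart, for random solutions, of the ripple and sensitivity theorems for optimal solutions [3, 9]. For uniform measures it takes the following geometric form.

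**Corollary 1.9.** *Let $Q=\{x\in\mathbf R^n\mid Mx\le r\}$ and $Q'=\{x\in\mathbf R^n\mid Mx\le r'\}$ be nonempty and bounded. Then*

$$\operatorname{centroid}(Q')-\operatorname{centroid}(Q)\in\operatorname{conv}\{M_B^{-1}(r'-r)_B\},$$

*where $B$ ranges over the sets of $n$ linearly independent rows of $M$.*

Thus, when the bounding hyperplanes are translated, the centroid moves by an average of the displacements of the vertices of the hyperplane arrangement.

Several special cases are classical.

- For $N=0$, Theorem 1.6 is a form of Harris' inequality [10].
- For $N=(1,\dots,1)$, Theorem 1.8 is Efron's monotonicity theorem [4] for our densities, and Corollary 1.7 is due to Joag-Dev–Proschan [11].
- Suppose that the coordinates are potentials $x(v)$ and some of their differences. Every circuit then changes $x$ by a multiple of a $0/1$ vector. Theorem 1.6 gives the FKG inequality [6] for such measures. Applied to an order polytope and the events $x(u)<x(v)$ and $x(u)<x(v')$, it gives Shepp's XYZ inequality [23].
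- For Gaussian measures without bounds, the analogue of Theorem 1.8 is the convex hull property of weighted least squares [1], and the analogue of Theorem 1.6 follows by Gaussian interpolation as in [19].

We know of no earlier result that covers both a general matrix and general log-concave factors.

On the discrete side, the closest results we know are those of Kahn–Neiman [12] and Chan [2] on competing urns, which are random flows in a bipartite network. See also [14] on log-concavity for totally unimodular polytopes. We do not treat lattice points, and for general $N$ our results do not extend to them. Indeed, the solutions of $\xi_1+\xi_2=2\xi_3$ in $\{0,1\}^3$ are $\mathbf 0$ and $\mathbf 1$, so the substitutes $\xi_1,\xi_2$ are positively correlated.

Our proof combines two known ideas. One is to condition on a coordinate that both functions favor, as in Feder–Mihail [5]. The other is the bisection method of Payne–Weinberger [18] and Lovász–Simonovits [15], which Wojtaszczyk [25] applied to negative association on Orlicz balls. We bisect only along coordinate hyperplanes, so that separability is preserved. When no useful bisection is left, integration by parts produces a circuit violating (1.2).

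## 2 Definitions

We recall the notions of discrete convexity in continuous variables; see [16, 17]. A function $\varphi$ on $\mathbf R^n$ is *submodular* if

$$\varphi(p)+\varphi(q)\ge\varphi(p\vee q)+\varphi(p\wedge q)\qquad(p,q\in\mathbf R^n),$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum. It is *supermodular* if $-\varphi$ is submodular. We write $\chi_T$ for the characteristic vector of $T$ and $\chi_i$ for the $i$-th unit vector, with $\chi_0=\mathbf 0$.

Let $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be closed, proper, and convex. It is *L$^\natural$-convex* if $\varphi(p-p_0\mathbf 1)$ is submodular in $(p,p_0)$. It is *M$^\natural$-convex* if it has the following exchange property.

**(M$^\natural$-EXC)** Whenever $\varphi(x),\varphi(y)$ are finite and $x(i)>y(i)$, there is $j$, with $j=0$ or $x(j)<y(j)$, such that for all sufficiently small $\alpha>0$,

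$$\varphi(x)+\varphi(y)\ge\varphi(x-\alpha(\chi_i-\chi_j))+\varphi(y+\alpha(\chi_i-\chi_j)).$$

The concave notions are obtained by changing the sign of $\varphi$.

A random vector $\xi$ is *associated* if $\operatorname{Cov}(g(\xi),h(\xi))\ge0$ for all bounded, Borel, coordinatewise nondecreasing $g,h$. It is *negatively associated* if $\operatorname{Cov}(g(\xi_I),h(\xi_J))\le0$ for all such functions of disjoint sets $I,J$ of coordinates.

## 3 Proofs

We prove Theorem 1.6 in Sections 3.1 and 3.2 and derive the other positive results in Sections 3.3–3.5. Section 3.6 contains the examples for Theorem 1.5. The substitution $\xi\mapsto-\xi$ exchanges upper and lower bounds and preserves all hypotheses, so the assertions about $d$ follow from those about $c$.

A vector $\pi$ is *conformal* to $u$ if $\pi(e)\ne0$ implies $\pi(e)u(e)>0$. Every nonzero $u\in\ker N$ is a sum of circuits conformal to $u$ [22]. We write $\mathbf E_K$ and $\operatorname{Cov}_K$ for expectation and covariance under $\mu_K$.

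### 3.1 Basic Properties of Gibbs Measures

For a cell $K$, let $I_K(e)$ be the interval of values of $\xi(e)$ on $K$. Then

$$K=\{\xi\mid N\xi=b,\ \xi(e)\in I_K(e)\ (e\in A)\}.$$

Call $e$ *frozen* if $I_K(e)$ is a point, and *free* otherwise. At a relative interior point of $K$, every free coordinate lies in the interior of its interval. Hence the affine hull of $K$ is a translate of

$$L_K=\{x\in\ker N\mid x(e)=0\text{ for all frozen }e\}.$$

We first show that no extra factor appears in the density when cells collapse to a lower dimension.

**Proposition 3.1.** *If $K_1\supseteq K_2\supseteq\cdots$ are cells, then $K=\bigcap_nK_n$ is a cell and $\mu_{K_n}\to\mu_K$ weakly.*

*Proof.* By compactness, $K$ is a cell and $I_{K_n}(e)$ decreases to $I_K(e)$. Let $A_0$ be the set of coordinates frozen on $K$. Choose a relative interior point $z$ of $K$, put $X=K-z$, and write $\ker N=L_K\oplus L'$. Define

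$$Y_n=\{y\in L'\mid (z+y)(e)\in I_{K_n}(e)\ (e\in A_0)\},$$

$$X_n(y)=\{x\in L_K\mid (z+x+y)(e)\in I_{K_n}(e)\ (e\notin A_0)\}.$$

Then $K_n=\{z+x+y\mid y\in Y_n,\ x\in X_n(y)\}$. The map $y\mapsto y_{A_0}$ is injective on $L'$, so the polytopes $Y_n$ shrink to $\{\mathbf 0\}$.

Each compact subset of the interior of $X$ in $L_K$ is contained, for large $n$, in all the sets $X_n(y)$ with $y\in Y_n$. Each point of $L_K\setminus X$ lies, for large $n$, in none of them. These sets are uniformly bounded. Therefore the volume in $L_K$ of the symmetric difference of $X_n(y)$ and $X$ tends to zero, uniformly in $y\in Y_n$.

For large $n$, the affine hull of $K_n$ is thus $z+L_K+\operatorname{aff}Y_n$, and its Lebesgue measure is a product measure in $(x,y)$. By Fubini's theorem, $\mu_{K_n}$ is a mixture, over $y\in Y_n$, of the normalized measures with density $\exp\sum_af_a$ on the fibers $z+y+X_n(y)$. This density is positive and continuous. Hence the mean of a continuous function on a fiber converges to its mean under $\mu_K$, uniformly in $y$. $\square$

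For a free coordinate $e$, a bounded function $g$, and $t\in I_K(e)$, put

$$\gamma^g_e(t)=\operatorname{Cov}_K\big(g,\ \mathbb 1[\xi(e)>t]\big).$$

This function of $t$ is continuous, since $\xi(e)$ has no atoms. For a $C^1$ function $\theta$, Fubini's theorem gives

$$\operatorname{Cov}_K\big(g,\theta(\xi(e))\big)=\int_{I_K(e)}\theta'(t)\,\gamma^g_e(t)\,\mathrm dt. \tag{3.1}$$

**Proposition 3.2.** *Let $g,h$ be continuous on a cell $K_1$, with $\operatorname{Cov}_{K_1}(g,h)<0$. Then there is a cell $K\subseteq K_1$, not a single point, on which*

$$\gamma^g_e(t)\,\gamma^h_e(t)<0\qquad(e\text{ free},\ t\in\operatorname{int}I_K(e)). \tag{3.2}$$

*Proof.* Put $\delta=-\operatorname{Cov}_{K_1}(g,h)$. Let $\mathcal K$ be the family of cells $K'\subseteq K_1$ with $\operatorname{Cov}_{K'}(g,h)\le-\delta$. Let $\ell(K')$ be the sum of the lengths of the intervals $I_{K'}(e)$. Choose successively $K_{n+1}\in\mathcal K$ with $K_{n+1}\subseteq K_n$ and

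$$\ell(K_{n+1})\le\inf\{\ell(K')\mid K'\in\mathcal K,\ K'\subseteq K_n\}+1/n.$$

By Proposition 3.1, $K=\bigcap_nK_n$ belongs to $\mathcal K$. In particular, it is not a point. Every $K'\in\mathcal K$ contained in $K$ satisfies $\ell(K')\ge\ell(K_{n+1})-1/n$ for all $n$, and hence $\ell(K')\ge\ell(K)$.

Let $e$ be free on $K$ and let $t\in\operatorname{int}I_K(e)$. The cells

$$K^+=K\cap\{\xi(e)\ge t\},\qquad K^-=K\cap\{\xi(e)\le t\}$$

have the same affine hull as $K$, so their Gibbs measures are the conditional measures of $\mu_K$. With $p=\mu_K(K^+)\in(0,1)$, the law of total covariance reads

$$\operatorname{Cov}_K(g,h)=p\operatorname{Cov}_{K^+}(g,h)+(1-p)\operatorname{Cov}_{K^-}(g,h)+\frac{\gamma^g_e(t)\,\gamma^h_e(t)}{p(1-p)}.$$

Since $\ell(K^\pm)<\ell(K)$, both covariances on the right exceed $-\delta$. The left-hand side is at most $-\delta$, so the last term is negative. $\square$

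The next proposition is the step that uses concavity of the $f_a$. We write $\partial_\pi$ for the derivative in the direction $\pi$.

**Proposition 3.3.** *Suppose that every $f_a$ is smooth with $f_a''<0$, and let $g$ be smooth on the affine hull of a cell $K$. Suppose that, for each free $e$, the function $\gamma^g_e$ has a constant sign $\sigma(e)\in\{+1,-1\}$ on $\operatorname{int}I_K(e)$. If $\pi\in L_K$ is nonzero and $\pi(e)\sigma(e)\ge0$ for all free $e$, then $\mathbf E_K[\partial_\pi g]>0$.*

*Proof.* We may assume $\mathbf E_K[g]=0$. Let $\rho$ be the density of $\mu_K$. The divergence theorem, applied to the vector field $g\rho\pi$ in the affine hull of $K$, gives

$$\mathbf E_K[\partial_\pi g]=\sum_{e\text{ free}}\pi(e)\operatorname{Cov}_K\big(g,-f_e'(\xi(e))\big)+\sum_\Phi(\pi^{\rm T}\nu_\Phi)\int_\Phi g\rho. \tag{3.3}$$

Here $\Phi$ runs over the facets of $K$, and $\nu_\Phi\in L_K$ is the outer unit normal.

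By (3.1), the covariance in the first sum equals $\int(-f_e'')\gamma^g_e$, which is nonzero and has sign $\sigma(e)$. Hence the first sum is positive.

Each facet has the form $\Phi=K\cap\{\xi(e)=t_0\}$, where $e$ is free and $t_0$ is an endpoint of $I_K(e)$. Suppose first that $t_0$ is the upper endpoint. Then $\pi^{\rm T}\nu_\Phi$ is a positive multiple of $\pi(e)$, and $\int_\Phi g\rho$ is a positive multiple of

$$\lim_{t\uparrow t_0}\frac1{t_0-t}\int_{K\cap\{\xi(e)>t\}}g\rho=\lim_{t\uparrow t_0}\frac{\gamma^g_e(t)}{t_0-t}.$$

This limit is zero or has sign $\sigma(e)$, so the contribution of $\Phi$ is nonnegative.

If $t_0$ is the lower endpoint, both signs are reversed, because $\int_{K\cap\{\xi(e)\le t\}}g\rho=-\gamma^g_e(t)$. Thus the second sum in (3.3) is nonnegative. $\square$

### 3.2 Proof of the Correlation Inequality

We prove Theorem 1.6. Suppose that $g,h$ are concordant on a cell $K_1$ and that $\operatorname{Cov}_{K_1}(g,h)<0$.

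We first reduce to smooth data. Extend $g$ by zero to the affine hull of $K_1$. Let $\kappa$ be a smooth probability density on this affine hull, supported in $K_1$, and put

$$g_\varepsilon(\xi)=\int g\big((1-\varepsilon)\xi+\varepsilon z\big)\,\kappa(z)\,\mathrm dz\qquad(0<\varepsilon<1).$$

Define $h_\varepsilon$ in the same way. These functions are smooth and uniformly bounded, and they converge to $g,h$ in $L^1(K_1)$ as $\varepsilon\to0$. An increment of $g_\varepsilon$ along $\pi$ within $K_1$ is an average of increments of $g$ along $\pi$ within $K_1$, and likewise for $h_\varepsilon$. Hence $g_\varepsilon,h_\varepsilon$ are concordant.

Next, mollify each $f_a$ and subtract $\varepsilon t^2$. This approximates $f_a$, uniformly on compact intervals, by a smooth function with negative second derivative. The covariance stays negative under sufficiently close approximations. We may therefore assume that $g,h,f_a$ are smooth and that $f_a''<0$.

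Let $K$ be the cell given by Proposition 3.2. For each free $e$, the continuous function $\gamma^g_e$ has no zero on $\operatorname{int}I_K(e)$. It therefore has a constant sign $\sigma(e)$. By (3.2), $\gamma^h_e$ has the constant sign $-\sigma(e)$.

Define $u\in\mathbf R^A$ by

$$u(e)=\operatorname{Cov}_K(g,\xi(e)).$$

Since $N\xi$ is constant on $K$, we have $Nu=\mathbf 0$. If $e$ is frozen, then $u(e)=0$. If $e$ is free, then $u(e)=\int\gamma^g_e$ by (3.1), so $u(e)$ is nonzero with sign $\sigma(e)$. There is a free coordinate, and hence $u\ne\mathbf 0$.

Choose a circuit $\pi$ conformal to $u$. Then $\pi\in L_K$. Applying Proposition 3.3 to $(g,\pi)$ and to $(h,-\pi)$ gives

$$\mathbf E_K[\partial_\pi g]>0,\qquad\mathbf E_K[\partial_\pi h]<0.$$

Thus $g$ strictly increases along $\pi$ near some relative interior point of $K$, and $h$ strictly decreases along $\pi$ near another such point. This contradicts (1.2). $\square$

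**Remark 3.4.** Let $\pi$ be a circuit and let all $f_a=0$. The cells

$$\{\xi\in\ker N\mid|\xi(e)|\le|\pi(e)|+1/n\ \ (e\in A)\}$$

have positive volume and decrease to the segment from $-\pi$ to $\pi$. By Proposition 3.1, the covariance of two linear functions $g,h$ on these cells tends to $g(\pi)h(\pi)/3$. Hence linear functions are nonnegatively correlated under all Gibbs measures if and only if $g(\pi)h(\pi)\ge0$ for all circuits $\pi$.

### 3.3 Proof of Submodularity and Supermodularity

We first prove Corollary 1.7. On a set $S$ of complements, each circuit is either nonnegative or nonpositive. Hence any two nondecreasing functions of $\xi_S$ are concordant, and Theorem 1.6 applies.

Let $I,J$ be disjoint subsets of a set $P$ of substitutes, and let $g(\xi_I)$ and $h(\xi_J)$ be nondecreasing. A circuit $\pi$ has at most one positive and at most one negative entry in $P$. If $\pi$ vanishes on $I$ or on $J$, one of the two functions is constant along $\pi$. Otherwise $\pi$ has exactly one nonzero entry in each of $I$ and $J$, and their signs are opposite. Thus $g$ and $-h$ are concordant, and Theorem 1.6 gives $\operatorname{Cov}_K(g,h)\le0$. $\square$

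We now prove Theorem 1.3. As a function of $w$, $F$ is either identically $-\infty$, or smooth with

$$\frac{\partial^2F}{\partial w(a)\,\partial w(e)}=\operatorname{Cov}(\xi(a),\xi(e)). \tag{3.4}$$

The assertions about $w_P$ and $w_S$ follow from Corollary 1.7.

Let $c,c'$ differ only on $P$, or only on $S$, and omit $w,d$ from the notation. If $Z(c\vee c')=0$, then $Z$ also vanishes at $c$, $c'$, and $c\wedge c'$, and there is nothing to prove. Otherwise, let $\mu$ be the Gibbs measure for the upper bound $c\vee c'$, and put

$$G=\{\xi\le c\},\qquad H=\{\xi\le c'\}.$$

On the support of $\mu$, these are decreasing events determined by the disjoint sets of coordinates $\{a\mid c(a)<c'(a)\}$ and $\{a\mid c'(a)<c(a)\}$. Moreover,

$$\mu(G\cap H)-\mu(G)\mu(H)=\frac{Z(c\wedge c')Z(c\vee c')-Z(c)Z(c')}{Z(c\vee c')^2}.$$

By Corollary 1.7, this is nonpositive for $P$ and nonnegative for $S$. $\square$

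### 3.4 Proof of the Sensitivity Theorem

We prove Theorem 1.8. We use Strassen's theorem [24] in the following form [13, Theorem 1]. Let a Polish space carry a closed partial order, and let $\mu,\mu'$ be probability measures with $\mu(U)\le\mu'(U)$ for all closed increasing sets $U$. Then $\mu$ and $\mu'$ have a coupling supported on ordered pairs.

Add a coordinate $\tau$, with column $-(b'-b)$ and with $f_\tau=0$. For $0\le s\le t\le1$, put

$$K[s,t]=\{(\xi,\tau)\mid N\xi-\tau(b'-b)=b,\ d\le\xi\le c,\ s\le\tau\le t\}.$$

These sets are nonempty by convexity, so they are cells of the enlarged matrix. We have $K[0,0]=K\times\{0\}$ and $K[1,1]=K'\times\{1\}$.

The circuits of the enlarged matrix with last entry $1$ are exactly the vectors $(x,1)$, where $x$ is a basic solution of $Nx=b'-b$. They generate a closed pointed cone $\Gamma$. Order $\mathbf R^A\times\mathbf R$ by letting $p\preceq q$ when $q-p\in\Gamma$.

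Let $g$ be bounded, continuous, and nondecreasing in this order. Let $m[s,t]$ be its mean on $K[s,t]$. For $r<s<t$, the functions $g$ and $\mathbb 1[\tau>s]$ are concordant on $K[r,t]$. Indeed, both are nondecreasing along circuits with positive last entry, and the second is constant along circuits with last entry zero. Theorem 1.6 gives $m[r,s]\le m[s,t]$. Hence, for $0<\varepsilon<1/2$,

$$m[0,\varepsilon]\le m[\varepsilon,1-\varepsilon]\le m[1-\varepsilon,1].$$

Letting $\varepsilon\to0$ and using Proposition 3.1, we obtain $m[0,0]\le m[1,1]$.

The indicator of a nonempty closed increasing set $U$ is the limit of the continuous nondecreasing functions $\max\{0,1-n\operatorname{dist}(\cdot,U)\}$. Strassen's theorem therefore gives a coupling with $(\xi'-\xi,1)\in\Gamma$. Since every generator of $\Gamma$ has last entry $1$, the vector $\xi'-\xi$ is a convex combination of basic solutions. $\square$

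To deduce Corollary 1.9, note that $M$ has rank $n$, and choose $N$ with $\ker N=\operatorname{im}M$. For large $c$, the map $x\mapsto r-Mx$ is an affine bijection from $Q$ onto the cell $\{N\xi=Nr,\ \mathbf 0\le\xi\le c\}$. The same holds for $Q'$ and $r'$.

A basic solution $y$ of $Ny=N(r'-r)$ can be written as $y=r'-r-Mv$. No nonzero vector of $\operatorname{im}M$ has its support inside that of $y$. Hence the zero set of $y$ contains a set $B$ of $n$ independent rows of $M$, and $v=M_B^{-1}(r'-r)_B$.

Theorem 1.8, with all $f_a=0$, now couples uniform points of $Q$ and $Q'$ so that their difference lies in the convex hull of these vectors $v$. Taking expectations completes the proof. $\square$

### 3.5 Proof of L$^\natural$-convexity in $w_P$ and L$^\natural$-concavity in $c_S$

We prove Theorem 1.4, starting with (i). By (3.4), $F$ is smooth and convex in $w$. Consider $F(w-w_0\chi_P,c,d)$ as a function of $(w_P,w_0)$. Its mixed derivatives in distinct coordinates of $w_P$ are nonpositive by Theorem 1.3. Its mixed derivative in $w(a)$ and $w_0$ is

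$$-\operatorname{Cov}\Big(\xi(a),\ \sum_{e\in P}\xi(e)\Big).$$

Let $\pi$ be a circuit with $\pi(a)\ne0$. Since $P$ is a balanced set of substitutes, $\sum_{e\in P}\pi(e)$ is either $\pi(a)$ or $0$. The two linear functions above are therefore concordant, and this derivative is nonpositive by Theorem 1.6. This proves (i).

For (ii) we need a property of basic solutions.

**Proposition 3.5.** *Let $S$ be a balanced set of complements and let $\delta>0$. Every basic solution $(x,y)\in\mathbf R^A\times\mathbf R^S$ of*

$$Nx=\mathbf 0,\qquad y-x_S=\delta\mathbf 1$$

*satisfies $y\ge\mathbf 0$.*

*Proof.* Let $L$ be the space of vectors in $\ker N$ whose support lies in that of $x$, and let $W=\{v_S\mid v\in L\}$.

Decompose $v\in L$ into conformal circuits. They belong to $L$, and each restricts on $S$ to a multiple of a characteristic vector. Hence $W$ is spanned by characteristic vectors. Keeping only the circuits that are nonnegative on $S$ shows that $W$ is closed under taking positive parts.

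It follows that the sets $T$ with $\chi_T\in W$ are closed under difference, intersection, and union. The minimal nonempty ones are disjoint, and their characteristic vectors form a basis of $W$. Since $x_S\in W$, the set

$$T=\{a\in S\mid y(a)<0\}=\{a\in S\mid x(a)<-\delta\}$$

is a union of such minimal sets. Thus $\chi_T=v_S$ for some $v\in L$.

The vector $(v,\chi_T)$ solves the homogeneous system, and its support lies in that of $(x,y)$. Since $(x,y)$ is basic, this vector is zero. Hence $T=\emptyset$. $\square$

The function $F$ is concave in $c$ by Prékopa's theorem that marginals of log-concave functions are log-concave [20]. It is upper semicontinuous in $c$ by Fatou's lemma. Write

$$\widehat Z(c,s)=Z(w,c-s\chi_S,d).$$

It remains to show that, for $s\le s'$ and for $c,c'$ differing only on $S$,

$$\widehat Z(c,s)\,\widehat Z(c',s')\le\widehat Z(c\wedge c',s)\,\widehat Z(\bar c,s'),\qquad\text{where }\bar c=c\vee c'. \tag{3.5}$$

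The case $s=s'$ is Theorem 1.3 (ii). Assume that $s<s'$ and that the left-hand side is positive. Then $\widehat Z(\bar c,s)$ and $\widehat Z(\bar c,s')$ are positive.

For $t\in\{s,s'\}$, consider the set of pairs $(\xi,\eta)$ with

$$N\xi=\mathbf 0,\quad\eta-\xi_S=t\mathbf 1,\quad d\le\xi,\quad\xi_{A\setminus S}\le\bar c_{A\setminus S},\quad\eta\le\bar c_S.$$

After redundant bounds are added, these are two cells that differ only in their right-hand sides. Give $\xi$ the objective in (1.1), and give $\eta$ the objective zero. The event $\eta\le c'_S$ then has probability $\widehat Z(c',t)/\widehat Z(\bar c,t)$.

By Theorem 1.8 and Proposition 3.5, the two Gibbs measures can be coupled so that $\eta$ does not decrease when $t$ passes from $s$ to $s'$. Therefore

$$\widehat Z(c,s)\,\frac{\widehat Z(c',s')}{\widehat Z(\bar c,s')}\ \le\ \widehat Z(c,s)\,\frac{\widehat Z(c',s)}{\widehat Z(\bar c,s)}\ \le\ \widehat Z(c\wedge c',s),$$

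where the last step is Theorem 1.3 (ii). This is (3.5). $\square$

### 3.6 Failure of M$^\natural$-convexity in $w_S$ and M$^\natural$-concavity in $c_P$

We prove Theorem 1.5 using the following test.

**Proposition 3.6.** *Let $\varphi$ be M$^\natural$-convex and of class $C^2$ near $x$, with Hessian $H$ at $x$. For every vector $z$ and every $i$ with $z(i)>0$, either $(Hz)(i)\ge0$, or $(Hz)(i)\ge(Hz)(j)$ for some $j$ with $z(j)<0$.*

*Proof.* Apply (M$^\natural$-EXC) to $x+\varepsilon z$ and $x$, and differentiate at $\alpha=0$. This gives

$$\big(\nabla\varphi(x+\varepsilon z)-\nabla\varphi(x)\big)^{\rm T}(\chi_i-\chi_j)\ge0$$

for some $j$ with $j=0$ or $z(j)<0$. One such $j$ occurs for arbitrarily small $\varepsilon>0$. Divide by $\varepsilon$ and pass to the limit. $\square$

For (i), take vertices $0,1,2$ and the following arcs.

| arc | $a_1=(0,1)$ | $a_2=(1,2)$ | $a_3=(2,0)$ | $a_4=(1,0)$ | $a_5=(2,0)$ |
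|---|---|---|---|---|---|
| bounds | $[0,1]$ | $[-1,1]$ | $[-1,0]$ | $[0,2]$ | $[0,2]$ |

A cycle containing two arcs of $S=\{a_1,a_2,a_3\}$ is a triangle, and it traverses them in the same direction. Thus $S$ is a set of complements.

At $w=\mathbf 0$, the flows $\xi_i=\xi(a_i)$ $(i=1,2,3)$ are uniformly distributed on

$$\{0\le\xi_1\le1,\ \ -1\le\xi_3\le0,\ \ \xi_3\le\xi_2\le\xi_1\}.$$

The pair $(\xi_1,\xi_3)$ has density $\xi_1-\xi_3$, and $\xi_2$ is conditionally uniform between them. By (3.4), the Hessian of $F$ in $w_S$ is

$$H=\frac1{144}\begin{pmatrix}11&6&1\\6&24&6\\1&6&11\end{pmatrix}.$$

For $z=(1,-8,32)$ we have $(Hz)(1)=-5/144$ and $(Hz)(2)=6/144$. The conclusion of Proposition 3.6 fails for $i=1$.

For (ii), take two vertices. Let $P=\{a_1,a_2,a_3\}$ consist of three arcs from the first to the second, with lower bounds $0$ and upper bounds $c_1,c_2,c_3$. Add a return arc with bounds $[2,8]$. Give $a_3$ weight $\lambda>0$ and the other arcs weight $0$. The set $P$ is a set of substitutes.

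Put $q(c_1,c_2,c_3)=c_1c_2-(2-c_3)^2/2$. For $c_P$ near $(3,3,1)$ we have, up to a constant factor,

$$Z=\int_0^{c_3}e^{\lambda t}\,q(c_1,c_2,t)\,\mathrm dt.$$

Integration by parts shows that $\lambda e^{-\lambda c_3}Z$ converges to $q$ near this point as $\lambda\to\infty$, together with its first and second derivatives. The logarithm of $\lambda e^{-\lambda c_3}$ is affine in $c_P$. Hence the Hessian of $-F$ at $(3,3,1)$ converges to that of $-\log q$, which is

$$H=\frac4{289}\begin{pmatrix}9&1/2&3\\1/2&9&3\\3&3&19/2\end{pmatrix}.$$

For $z=(1,36,-12)$ we have

$$(Hz)(1)=-\frac{36}{289}<(Hz)(3)=-\frac{12}{289}<0.$$

These strict inequalities persist for all large finite $\lambda$. By Proposition 3.6 with $i=1$, the function $-F$ is not M$^\natural$-convex in $c_P$. $\square$

## References

[1] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990) 165–170.

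[2] S. H. Chan, Normalized matching property for competing urn models, arXiv:2509.06273 (2025).

[3] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming, Math. Programming 34 (1986) 251–264.

[4] B. Efron, Increasing properties of Pólya frequency functions, Ann. Math. Statist. 36 (1965) 272–279.

[5] T. Feder and M. Mihail, Balanced matroids, Proc. 24th ACM Symposium on Theory of Computing (1992) 26–38.

[6] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Correlation inequalities on some partially ordered sets, Comm. Math. Phys. 22 (1971) 89–103.

[7] D. Gale and T. Politof, Substitutes and complements in network flow problems, Discrete Appl. Math. 3 (1981) 175–186.

[8] A. Gautier, F. Granot, and H. Zheng, Qualitative sensitivity analysis in monotropic programming, Math. Oper. Res. 23 (1998) 695–707.

[9] F. Granot and A. F. Veinott, Jr., Substitutes, complements and ripples in network flows, Math. Oper. Res. 10 (1985) 471–497.

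[10] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[11] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, Ann. Statist. 11 (1983) 286–295.

[12] J. Kahn and M. Neiman, Conditional negative association for competing urns, arXiv:1001.0610 (2010).

[13] T. Kamae, U. Krengel, and G. L. O'Brien, Stochastic inequalities on partially ordered spaces, Ann. Probab. 5 (1977) 899–912.

[14] J. Leake and M. Mohammadi Yekta, Log-concavity and approximate counting for totally unimodular polytopes, arXiv:2609.39917 (2026).

[15] L. Lovász and M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993) 359–412.

[16] K. Murota, Discrete Convex Analysis (SIAM, Philadelphia, 2003).

[17] K. Murota and A. Shioura, Substitutes and complements in network flows viewed as discrete convexity, Discrete Optim. 2 (2005) 256–268.

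[18] L. E. Payne and H. F. Weinberger, An optimal Poincaré inequality for convex domains, Arch. Rational Mech. Anal. 5 (1960) 286–292.

[19] L. D. Pitt, Positively correlated normal variables are associated, Ann. Probab. 10 (1982) 496–499.

[20] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[21] J. S. Provan, Substitutes and complements in constrained linear models, SIAM J. Algebraic Discrete Methods 8 (1987) 585–603.

[22] R. T. Rockafellar, Network Flows and Monotropic Optimization (Wiley, New York, 1984).

[23] L. A. Shepp, The XYZ conjecture and the FKG inequality, Ann. Probab. 10 (1982) 824–827.

[24] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423–439.

[25] J. O. Wojtaszczyk, A simpler proof of the negative association property for absolute values of measures tied to generalized Orlicz balls, Bull. Pol. Acad. Sci. Math. 57 (2009) 41–56.
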